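# Simplifying the Convergence Analysis of Variance-Reduced Replica Exchange Stochastic Gradient MCMC via Swap Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2021) bounded the 2-Wasserstein ($\mathcal W_2$) error of variance-reduced replica exchange stochastic gradient Langevin dynamics (VR-reSGLD) through a Girsanov theorem for jump diffusions. We prove their bound in half a page. Swaps preserve the norm, so second moments stay bounded, and this suffices together with one inequality for the acceleration constant. The argument is so short because the published discretization term does not vanish with the learning rate. We therefore give a second argument that makes no use of this slack. It improves the prefactor from $dk^{3/2}\eta$ to $d^{3/4}(1+k\eta)^{1/4}$, with the same exponents and the same accelerated rate. It handles noisy swaps by a union bound and changes measure only within single gradient steps.

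## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011) scales to large datasets but crosses energy barriers slowly. Replica exchange addresses this by running a cold chain and a hot chain that occasionally trade positions (Chen et al., 2019; Deng et al., 2020). With mini-batches, each swap is decided from a noisy energy estimate. Deng et al. (2021) reduced this noise with a control variate. Their final theorem (Theorem 3) states that the law $\mu_k$ of the $k$-th iterate satisfies

$$
\mathcal W_2(\mu_k,\pi)\le \mathcal O(\Delta_k)+\mathcal O\big(e^{-k\eta(1+\delta_{S_{\eta,m,n}})/c_{\rm LS}}\big),\qquad
\Delta_k:=dk^{3/2}\eta\Big(\eta^{1/4}+\delta^{1/4}+\big(\tfrac{m^2\eta}{n}\big)^{1/8}\Big). \tag{1}
$$

Here $\pi$ is the target, $\eta$ the learning rate, $n$ the batch size, $m$ the period of the control variate and $\delta$ the level of gradient noise. The constant $\delta_{S_{\eta,m,n}}$ measures the acceleration due to swaps. Their proof uses a mimicking theorem, a simultaneous change of Wiener and Poisson measures, exponential integrability and a weighted transportation inequality.

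In this paper we show that (1) *follows from a second-moment estimate*, with no comparison of processes at all. We then prove *a sharper bound whose first term vanishes* at any fixed time as $\eta$, $\delta$ and $m^2\eta/n$ tend to zero. This also proves (1) a second time for $k\eta\ge1$, which covers the range treated by the original proof. Neither argument changes a Poisson measure, needs exponential moments, or confines the iterates to a ball.

## 2 Preliminaries

Let $L=\sum_{i=1}^NL_i$ be an energy on $\mathbb R^d$. Its mini-batch estimate is $L_B=\frac Nn\sum_{i\in B}L_i$, where $B$ consists of $n$ indices drawn uniformly, with or without replacement. For $x=(x^{(1)},x^{(2)})\in\mathbb R^{2d}$, write $\bar x=(x^{(2)},x^{(1)})$ and

$$
G(x)=L(x^{(1)})+L(x^{(2)}),\qquad U(x)=L(x^{(1)})-L(x^{(2)}).
$$

Define $G_B$ and $U_B$ likewise. For temperatures $0<\tau_1<\tau_2$, put $\theta=1/\tau_1-1/\tau_2$ and $\Sigma=\mathrm{diag}(\sqrt{2\tau_1}\,\mathbf I_d,\sqrt{2\tau_2}\,\mathbf I_d)$. The semigroup $P_t$ of

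$$
dX_t=-\nabla G(X_t)\,dt+\Sigma\,dW_t \tag{2}
$$

is reversible for $\pi(x)\propto\exp(-L(x^{(1)})/\tau_1-L(x^{(2)})/\tau_2)$.

A *reversible rate* is a measurable function $s:\mathbb R^{2d}\to[0,1]$ with $s(x)\pi(x)=s(\bar x)\pi(\bar x)$. The largest one is the exact rate $S=1\wedge e^{\theta U}$. Given $s$, let $M$ be the kernel that sends $x$ to $\bar x$ with probability $s(x)$ and otherwise stays at $x$. This kernel is reversible for $\pi$.

Replica exchange Langevin diffusion (reLD) follows (2) and applies $M$ whenever an independent clock rings. Fix a swapping intensity $r$. Two clocks are relevant.

- A Poisson clock of rate $r$ gives the law $\nu_t$.
- A clock that rings at each time $j\eta$, $j\ge1$, independently with probability $r\eta$ gives the law $\nu_t^\eta$.

Deng et al. (2021) use the first clock for exponential convergence and the second for the discretization error, under one symbol. We treat both. All processes start from the same law $\mu_0$.

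The Dirichlet forms without and with swaps are

$$
\mathcal E(\varphi)=\int\big(\tau_1\|\nabla_{x^{(1)}}\varphi\|^2+\tau_2\|\nabla_{x^{(2)}}\varphi\|^2\big)d\pi,\qquad
\mathcal E_s(\varphi)=\mathcal E(\varphi)+\frac r2\int s(x)\big(\varphi(\bar x)-\varphi(x)\big)^2d\pi .
$$

Write $D$ for relative entropy and $f_t=d\nu_t/d\pi$. The log-Sobolev constant $c_{\rm LS}$ and the acceleration constant in (1) are defined by

$$
D(f\pi\|\pi)\le2c_{\rm LS}\,\mathcal E(\sqrt f)\ \text{ for all densities }f,\qquad
\delta_s=\inf_{t>0}\frac{\mathcal E_s(\sqrt{f_t})}{\mathcal E(\sqrt{f_t})}-1. \tag{3}
$$

The infimum runs over times with $0<\mathcal E(\sqrt{f_t})<\infty$. If there are none, we set $\delta_s=0$.

## 3 Variance-Reduced Replica Exchange Stochastic Gradient Langevin Dynamics

**Algorithm 1** (VR-reSGLD; Deng et al., 2021). Start from $y_0=\beta_0\sim\mu_0$ and fix a correction factor $F>0$. At step $k\ge1$, independently draw a batch $B_k$, a standard Gaussian $\xi_k$, $I_k\sim\mathrm{Bernoulli}(r\eta)$ and $u_k\sim\mathrm{Unif}[0,1]$.

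1. **Sampling.** Set $y_k=\beta_{k-1}-\eta\nabla G_{B_k}(\beta_{k-1})+\sqrt\eta\,\Sigma\xi_k$.
2. **Energy estimate.** With $\hat y_k=y_{m\lfloor k/m\rfloor}$, set $\widetilde U_k=U_{B_k}(y_k)-U_{B_k}(\hat y_k)+U(\hat y_k)$. Let $\sigma_k^2$ be the variance of this expression over a fresh batch, with $y_k$ and $\hat y_k$ held fixed.
3. **Swap.** Let $S_k=1\wedge\exp(\theta\widetilde U_k-\theta^2\sigma_k^2/F)$. Set $\beta_k=\bar y_k$ if $I_k=1$ and $u_k<S_k$, and $\beta_k=y_k$ otherwise.

The law of $\beta_k$ is $\mu_k$.

**Conventions.** As in the original analysis, $r$ is a constant and the correction uses the true variance. That analysis regards the noisy rate as a reversible rate, denoted $S_{\eta,m,n}$. We prove (1) for *every* reversible rate, so it does not matter how $S_{\eta,m,n}$ is extracted from $S_k$.

**Related work.** Chen et al. (2019) and Deng et al. (2020) control the discretization error by synchronous coupling and Grönwall's inequality, which costs a factor exponential in time. Li et al. (2023) follow this approach for a variant of the algorithm, and Zheng et al. (2024) treat compact domains in $\mathcal W_1$. We know of no proof of (1) other than the original one.

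Most of our ingredients are known, and we reprove them in the form needed. The moment recursion is that of Raginsky et al. (2017). Chen et al. (2019) and Deng et al. (2021) extend it to swaps as an auxiliary step, and the latter explicitly use the swap invariance of the norm. In the second argument, the Girsanov comparison follows Dalalyan (2017) and Raginsky et al. (2017). The coupling of noisy and exact acceptance decisions follows Nicholls et al. (2012), and the telescoping of the control variate follows Dubey et al. (2016) and Deng et al. (2021). Lemma E2 appears in Campbell & Li (2019), and Lemma E3 is the classical recovery inequality of Li & Winter (2018). Our contributions are the reduction of (1) to moments, the sharper bound, and the comparison of the two clocks.

## 4 Theoretical Properties

The smoothness, dissipativity and gradient assumptions of Deng et al. (2021) are in force throughout. Appendix A lists them and defines the constants $a,b,C,Q$. The letter $K$ denotes constants independent of $d,k,\eta,m,n$ and $\delta$. We always take $\eta\le\min\{1,1/a,1/r,a/(2C^2)\}$.

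Since $\|\bar x\|=\|x\|$, swaps have no effect on a moment recursion.

**Lemma 1 (Second moments).** *Let $\Lambda=\max\{\mathbb E\|\beta_0\|^2,\ (4b+2Q^2+4d\tau_2)/a\}\le Kd$. The second moments of $\mu_k$, $\nu_t$, $\nu_t^\eta$ and $\pi$ are all at most $\Lambda$.*

Next, swaps of bounded intensity can only produce a bounded acceleration.

**Lemma 2 (Size of the acceleration).** *Every reversible rate satisfies $\delta_s\le4r\,c_{\rm LS}$.*

These two facts give the main result. Its complete proof, including both lemmas, is Appendix B.

**Theorem 1 (The bound of Deng et al.).** *For every reversible rate $s$ and all $k,m,n$,*

$$
\mathcal W_2(\mu_k,\pi)\le K\Delta_k+2\sqrt\Lambda\,e^{4r+1/c_{\rm LS}}\;e^{-k\eta(1+\delta_s)/c_{\rm LS}} .
$$

*If $k\eta\ge1$, the second term can be omitted, and $\mathcal W_2(\mu_k,\nu_{k\eta})$ and $\mathcal W_2(\mu_k,\nu^\eta_{k\eta})$ are also at most $K\Delta_k$.*

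The display is (1). The last assertion is Theorem 2 of Deng et al. (2021), whose proof assumes $k\eta>1$. For $k\eta\ge1$ the constant does not involve $r$, so the practical choice $r=1/\eta$ is covered as well.

The proof exposes a weakness of (1). At a fixed time $T=k\eta$ we have $\Delta_k\ge dT^{3/2}\eta^{-1/4}$, which diverges as $\eta\to0$. The remaining results remove this weakness and are not needed for Theorem 1. The first is the known entropy decay estimate (Deng et al., 2020; 2021), proved in Appendix C for completeness.

**Theorem 2 (Exponential convergence).** *Let $D_0=\sqrt{2\tau_2c_{\rm LS}D(\mu_0\|\pi)}$. For every reversible rate $s$,*

$$
\mathcal W_2(\nu_t,\pi)\le D_0\,e^{-t(1+\delta_s)/c_{\rm LS}}.
$$

To compare the algorithm with reLD, we first replace its noisy swaps by exact ones, at the price of a union bound. The two processes then share one swap kernel, which cannot increase their relative entropy. The details are in Appendix D.

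**Theorem 3 (Diffusion approximation).** *Let $s=S$, $T=k\eta$ and $\varepsilon=\eta+\delta+m\sqrt{\eta/n}$. For small enough $\eta$,*

$$
\text{(i)}\ \ \mathcal W_2(\mu_k,\nu_T^\eta)\le K(d^3T\varepsilon)^{1/4},\qquad
\text{(ii)}\ \ \mathcal W_2(\nu_T^\eta,\nu_T)\le K\big(d^3(1+T)\eta\big)^{1/4}.
$$

Part (i) replaces the original change-of-measure argument. Part (ii) links the two clocks, a step that the original proof omits. Adding the estimates of Theorems 2 and 3 gives the following.

**Theorem 4 (Sharper bound).** *For small enough $\eta$ and all $k,m,n$,*

$$
\mathcal W_2(\mu_k,\pi)\le Kd^{3/4}(1+k\eta)^{1/4}\Big(\eta^{1/4}+\delta^{1/4}+\big(\tfrac{m^2\eta}{n}\big)^{1/8}\Big)+D_0\,e^{-k\eta(1+\delta_S)/c_{\rm LS}}.
$$

For $k\eta\ge1$ the first term is at most $K\Delta_k/\sqrt k$. Theorems 3 and 4 also hold with $S_{\eta,m,n}$ in place of $S$; see Remark D1.

## 5 Conclusion

The published $\mathcal W_2$ bound for VR-reSGLD follows from the swap invariance of the norm and one inequality between Dirichlet forms. A sharper bound, growing only like the fourth root of time, holds under the same assumptions and needs no change of measure for jumps. We do not claim that its exponents are optimal.

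## A Preliminaries

**Assumption 1 (Smoothness).** Each $\nabla L_i$ is $(C/N)$-Lipschitz.

**Assumption 2 (Dissipativity).** For some $a>0$ and $b\ge0$, we have $\langle\beta,\nabla L(\beta)\rangle\ge a\|\beta\|^2-b$ on $\mathbb R^d$.

**Assumption 3 (Gradient oracle).** For some $\delta\in[0,1)$ and $\Phi>0$, we have $\mathbb E\|\nabla L_B(\beta)-\nabla L(\beta)\|^2\le2\delta(C^2\|\beta\|^2+\Phi^2)$ on $\mathbb R^d$.

Put $Q=\sqrt2N\max_i\|\nabla L_i(0)\|$. For a batch $B$ of any size, Assumptions 1 and 2 give

$$
\|\nabla G_B(x)\|=\|\nabla U_B(x)\|\le C\|x\|+Q,\qquad \langle x,\nabla G(x)\rangle\ge a\|x\|^2-2b. \tag{4}
$$

**Constants.** The constants of Deng et al. (2021) involve $D(\mu_0\|\pi)$ and $\log\mathbb Ee^{\|\beta_0\|^2}$. We only need the entropy and the fourth moment to be finite, and we choose $\kappa$ with

$$
D(\mu_0\|\pi)\le\kappa d,\qquad \mathbb E\|\beta_0\|^4\le\kappa^2d^2 .
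$$

The constants $K$, and the threshold in "small enough $\eta$", depend only on $a,b,C,Q,\Phi,\tau_1,\tau_2,r,F,\kappa$. In Theorem 1, $\mu_0$ enters $K$ only through $\mathbb E\|\beta_0\|^2/d$.

**Standard facts.** The Hellinger metric is given by $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It satisfies $H^2\le D$, and $H^2\le2\,\mathbb P(X\ne Y)$ for any coupling $(X,Y)$. Both $H^2$ and $D$ are jointly convex, and neither increases when the same Markov kernel is applied to both arguments (data processing). For kernels $R$ and $P$, the chain rule gives

$$
D(\mu R\|\nu P)\le D(\mu\|\nu)+\int D\big(R(x,\cdot)\|P(x,\cdot)\big)\,\mu(dx). \tag{5}
$$

Appendices C and D also use two classical theorems.

- *Otto–Villani* (Otto & Villani, 2000; Bobkov et al., 2001). If $D(f\pi\|\pi)\le2c\int\|\nabla\sqrt f\|^2d\pi$ for all densities $f$, then $\mathcal W_2^2(\nu,\pi)\le2c\,D(\nu\|\pi)$ for all $\nu$.
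- *Girsanov* (Karatzas & Shreve, 1991, §3.5). Let $Z_t=x-tv+\Sigma W_t$ for a fixed vector $v$, and let $\nabla G$ be Lipschitz. On $[0,\eta]$, the relative entropy of the law of $Z$ with respect to the law of (2) started at $x$ is $\frac12\int_0^\eta\mathbb E\|\Sigma^{-1}(v-\nabla G(Z_t))\|^2dt$.

## B The Convergence Bound via Swap Invariance

**Proof of Lemma 1.** We have $\|\beta_k\|=\|y_k\|$, and the stochastic gradient is unbiased. Hence (4) gives

$$
\mathbb E\big[\|\beta_k\|^2\mid\beta_{k-1}\big]\le(1-2a\eta+2C^2\eta^2)\|\beta_{k-1}\|^2+\eta(4b+2Q^2\eta+4d\tau_2)\le(1-a\eta)\|\beta_{k-1}\|^2+a\eta\Lambda . \tag{6}
$$

Induction proves the claim for $\mu_k$, under any non-anticipating swap rule.

For reLD, condition on the clock. Swaps leave $\|X_t\|^2$ unchanged, and by Itô's formula its drift is at most $-2a\|X_t\|^2+4b+4d\tau_2$. Thus $e^{2at}(\|X_t\|^2-\Lambda)$ is a local supermartingale, bounded below on bounded time intervals. It is therefore a supermartingale, and $\mathbb E\|X_t\|^2\le\Lambda$.

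Finally, $\pi$ has Gaussian tails by dissipativity, so integration by parts gives $\int\langle x,\nabla G\rangle\,d\pi=d(\tau_1+\tau_2)$. By (4), $\int\|x\|^2d\pi\le(2b+2d\tau_2)/a\le\Lambda$. ∎

**Proof of Lemma 2.** Let $\varphi=\sqrt{f_t}$. We have $(\varphi(\bar x)-\varphi(x))^2\le2(\varphi(\bar x)-1)^2+2(\varphi(x)-1)^2$. Since the measure $s\pi$ is swap invariant and $s\le1$,

$$
\mathcal E_s(\varphi)-\mathcal E(\varphi)\le2r\int(\varphi-1)^2d\pi=2rH^2(\nu_t,\pi)\le2rD(\nu_t\|\pi)\le4r\,c_{\rm LS}\,\mathcal E(\varphi).\qquad∎
$$

**Proof of Theorem 1.** By Lemma 1, any two of the four laws are within $\mathcal W_2$ distance $2\sqrt\Lambda\le K\sqrt d$.

If $k\eta\ge1$, then $\Delta_k\ge d(k\eta)^{3/2}\eta^{-1/4}\ge d$, and all the claims follow.

If $k\eta<1$, Lemma 2 gives $k\eta(1+\delta_s)/c_{\rm LS}\le4r+1/c_{\rm LS}$. The second term of the bound is then at least $2\sqrt\Lambda$. ∎

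## C Exponential Convergence

**Proof of Theorem 2.** The generator of reLD is that of (2) plus the bounded self-adjoint operator $r(M-\mathrm{Id})$. Its semigroup is therefore symmetric on $L^2(\pi)$, with closed Dirichlet form $\mathcal E_s$. Write $\psi(t)=\int f_t\log f_t\,d\pi$ and fix $t_0<t_1$.

Suppose first that $f_{t_0}$ lies between two positive constants. Then $\psi'(t)=-\mathcal E_s(f_t,\log f_t)\le-4\mathcal E_s(\sqrt{f_t})$ for $t>t_0$, by the chain rule and the inequality $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$. Hence

$$
\psi(t_1)+4\int_{t_0}^{t_1}\mathcal E_s(\sqrt{f_t})\,dt\le\psi(t_0). \tag{7}
$$

In general, apply (7) to the evolution of $(f_{t_0}\wedge j)\vee j^{-1}$ and let $j\to\infty$. The right side converges by dominated convergence. The evolved functions converge in $L^1(\pi)$, so their square roots converge in $L^2(\pi)$. Lower semicontinuity and Fatou's lemma then preserve (7).

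By (3), $4\mathcal E_s(\sqrt{f_t})\ge\lambda\psi(t)$ with $\lambda=2(1+\delta_s)/c_{\rm LS}$. Since $\psi$ is nonincreasing, (7) gives $(1+\lambda(t_1-t_0))\psi(t_1)\le\psi(t_0)$. Subdividing $[0,t]$ ever more finely yields $\psi(t)\le e^{-\lambda t}\psi(0)$. The Otto–Villani theorem with $c=\tau_2c_{\rm LS}$ finishes the proof. ∎

## D Discretization Error

We use the fourth-moment bounds of Lemma E1 throughout.

**Lemma D1 (Error of the swapping rate).** *For all $k$, $\ \mathbb E|S_k-S(y_k)|\le Kd\big(\eta+m\sqrt{\eta/n}\big)$.*

**Proof.** Define

$$
e_B(x,x')=(U_B-U)(x')-(U_B-U)(x),\qquad w(x,x')=(1+\|x\|+\|x'\|)\|x-x'\|.
$$

By (4), $e_B$ is a centered average of $n$ sampled terms, each bounded by $Kw$. For fixed $x,x'$ we thus have $|e_B|\le Kw$ and $\mathbb E_Be_B^2\le Kw^2/n$. Moreover, $\widetilde U_k-U(y_k)=e_{B_k}(\hat y_k,y_k)$ and $\sigma_k^2=\mathbb E_Be_B(\hat y_k,y_k)^2$.

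Both quantities vanish if $m$ divides $k$. Otherwise, let $l=m\lfloor k/m\rfloor$ and $z=\beta_{k-1}+\sqrt\eta\,\Sigma\xi_k$, and telescope $e_B$ along the path

$$
y_l,\ \beta_l,\ y_{l+1},\ \dots,\ \beta_{k-1},\ z,\ y_k .
$$

This path has at most $2m$ links, and each satisfies $\mathbb Ew^2\le Kd^2\eta$. For a link $(y_j,\beta_j)$, the reason is that $w=0$ unless $I_j=1$, an event of probability $r\eta$ independent of $y_j$. For the other links, the increment has fourth moment at most $Kd^2\eta^2$, and Cauchy–Schwarz applies.

Only the last link depends on $B_k$. It satisfies $\mathbb Ew^2\le Kd^2\eta^2$, since $\|y_k-z\|\le\eta(C\|\beta_{k-1}\|+Q)$. Minkowski's inequality now gives

$$
\mathbb E|\widetilde U_k-U(y_k)|+\mathbb E\sigma_k\le Kd\big(\eta+m\sqrt{\eta/n}\big).
$$

The map $v\mapsto1\wedge e^v$ is 1-Lipschitz with values in $[0,1]$. Therefore

$$
|S_k-S(y_k)|\le\theta|\widetilde U_k-U(y_k)|+\min\{1,\theta^2\sigma_k^2/F\}\le\theta|\widetilde U_k-U(y_k)|+\theta\sigma_k/\sqrt F.\qquad∎
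$$

**Proof of Theorem 3(i).** Let $\mu_k'$ be the law of Algorithm 1 run with the exact rate $S$ in place of $S_k$.

*Step 1: noisy swaps.* Drive both algorithms by the same random inputs. They agree until the first $j$ for which $I_j=1$ and $u_j$ falls between $S_j$ and $S(y_j)$, both evaluated along the noisy algorithm. A union bound and Lemma D1 give

$$
H^2(\mu_k,\mu_k')\le2r\eta\sum_{j=1}^k\mathbb E|S_j-S(y_j)|\le KdT\varepsilon .
$$

*Step 2: gradient steps.* Let $R$ be the kernel of the sampling step. Apply Girsanov's theorem with $v=\nabla G_B(x)$, pass to the endpoint, and average over $B$ by convexity. This gives

$$
D\big(R(x,\cdot)\|P_\eta(x,\cdot)\big)\le\frac1{2\tau_1}\int_0^\eta\mathbb E\big[\|\nabla G_B(x)-\nabla G(x)\|^2+C^2\|Z_t-x\|^2\big]dt\le K\eta(\delta+\eta)(d+\|x\|^2).
$$

After $R$ and $P_\eta$ respectively, the exact-rate algorithm and the grid-clock reLD apply the same kernel $(1-r\eta)\mathrm{Id}+r\eta M$. By data processing, (5) and the moment bound, each step adds at most $Kd\eta(\delta+\eta)$ to their relative entropy. Thus

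$$
H^2(\mu_k',\nu_T^\eta)\le D(\mu_k'\|\nu_T^\eta)\le KdT\varepsilon .
$$

The triangle inequality gives $H^2(\mu_k,\nu_T^\eta)\le KdT\varepsilon$. Lemma E2 turns this into $\mathcal W_2^4(\mu_k,\nu_T^\eta)\le Kd^3T\varepsilon$. ∎

**Proof of Theorem 3(ii).**

*Step 1: couple the clocks.* Let $I_j$ indicate a ring of the grid clock at time $j\eta$. Bernoulli and Poisson variables of mean $r\eta$ can be coupled to differ with probability at most $(r\eta)^2$. Do this independently on each interval $((j-1)\eta,j\eta]$. Outside a bad event of probability at most $r^2T\eta$, the grid rings $\hat t_1<\dots<\hat t_J$ in $(0,T]$ are the Poisson rings $t_1<\dots<t_J$ rounded up to the grid.

Let $h=\hat t_J-t_J\in[0,\eta)$, and set $h=0$ if $J=0$ or the bad event occurs. The Poisson-clock process $X$ has no ring in $(T-h,T]$. By (2) and (4),

$$
\mathbb E\|X_T-X_{T-h}\|^2\le Kd\eta. \tag{8}
$$

*Step 2: change one waiting time at a time.* Let $\rho_j$ be the law of the grid process at time $j\eta$ given $I_1,\dots,I_j$, and put

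$$
g_j=D(\rho_j\|\pi)-D(\rho_jP_\eta\|\pi)\ge0 .
$$

Since $M$ preserves $\pi$, data processing gives $\sum_jg_j\le D(\mu_0\|\pi)\le\kappa d$.

Condition on both clocks, outside the bad event. The law of $X_{T-h}$ and the law $\rho_k$ both arise from $\mu_0$ through $J+1$ runs of the diffusion, separated by $M$. The last runs have the same length $T-\hat t_J$. The other corresponding lengths differ by less than $\eta$.

Replace the Poisson lengths by the grid lengths from first to last. Consider the replacement of the run whose grid version ends at time $(j+1)\eta$. The earlier runs already have their grid lengths. So the replacement changes $\rho_jP_v$ into $\rho_jP_\eta$ for some $v\in[0,2\eta]$, and the same kernels follow in both cases. By data processing and Lemma E3, its cost in $H$ is at most

$$
H(\rho_jP_v,\rho_j)+H(\rho_j,\rho_jP_\eta)\le2\sqrt{g_j}.
$$

The total cost is therefore at most $2A$, where $A=\sum_{j<k}I_{j+1}\sqrt{g_j}$.

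*Step 3: average over the clocks.* Write $A=\sum_{j<k}(I_{j+1}-r\eta)\sqrt{g_j}+r\eta\sum_{j<k}\sqrt{g_j}$. The first sum has orthogonal terms, because $g_j$ depends only on $I_1,\dots,I_j$. Applying Cauchy–Schwarz to the second sum, we get

$$
\mathbb EA^2\le2r\eta\,\kappa d+2r^2\eta^2k\,\kappa d .
$$

By joint convexity, $H^2(\mathrm{Law}(X_{T-h}),\nu_T^\eta)\le2r^2T\eta+4\,\mathbb EA^2\le Kd(1+T)\eta$. Lemma E1 holds conditionally on the clocks, so it applies to $X_{T-h}$. Lemma E2 and (8) complete the proof. ∎

**Remark D1.** These proofs use only two properties of $S$: reversibility and Lemma D1. Suppose, following Deng et al. (2021), that the averaged noisy rate is a reversible rate $S_{\eta,m,n}$, so that $S_{\eta,m,n}(y_k)=\mathbb E[S_k\mid y_k]$. Jensen's inequality gives $\mathbb E|S_k-S_{\eta,m,n}(y_k)|\le2\,\mathbb E|S_k-S(y_k)|$. Hence Theorems 3 and 4 also hold for $s=S_{\eta,m,n}$.

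## E Proofs of Technical Lemmas

**Lemma E1 (Fourth moments).** *For small enough $\eta$ and any non-anticipating swap rule, $\mathbb E\|\beta_k\|^4\le Kd^2$ and $\mathbb E\|y_k-\beta_{k-1}\|^4\le Kd^2\eta^2$. For reLD, $\mathbb E\|X_t\|^4\le Kd^2$ conditionally on the clock.*

**Proof.** Condition on $\beta_{k-1}$. Put $V=\|\beta_{k-1}\|^2$, $V'=\|\beta_k\|^2$ and $\zeta=y_k-\beta_{k-1}$. By (4),

$$
\mathbb E\|\zeta\|^4\le K(\eta^4V^2+d^2\eta^2),\qquad \mathbb E\langle\beta_{k-1},\zeta\rangle^2\le K(\eta^2V^2+\eta V).
$$

Since $V'-V=2\langle\beta_{k-1},\zeta\rangle+\|\zeta\|^2$, we get $\mathrm{Var}(V')\le K(\eta^2V^2+\eta V+d^2\eta^2)$. By (6) and convexity, $(\mathbb EV')^2\le(1-a\eta)V^2+a\eta\Lambda^2$. For small $\eta$, adding these two bounds and using Young's inequality gives

$$
\mathbb EV'^2\le(1-a\eta/2)V^2+Kd^2\eta .
$$

Induction proves the first claim, and the bound on $\mathbb E\|\zeta\|^4$ then gives the second.

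For reLD, the drift of $\|X_t\|^4$ is at most $-4a\|X_t\|^4+Kd\|X_t\|^2\le-2a\|X_t\|^4+Kd^2$. We conclude as in Lemma 1. ∎

**Lemma E2 (From Hellinger to Wasserstein).** *$\mathcal W_2^4(\mu,\nu)\le8H^2(\mu,\nu)\int\|x\|^4\,d(\mu+\nu)$.*

**Proof.** Let $p,q$ be the densities of $\mu,\nu$ with respect to $\mu+\nu$. Leave the common mass $p\wedge q$ in place and couple the rest arbitrarily. Since $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, this gives $\mathcal W_2^2\le2\int\|x\|^2|p-q|\,d(\mu+\nu)$. Now write $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz. ∎

**Lemma E3 (Entropy loss controls displacement).** *If $D(\rho\|\pi)<\infty$ and $0\le v\le2\eta$, then $H^2(\rho,\rho P_v)\le D(\rho\|\pi)-D(\rho P_\eta\|\pi)$.*

**Proof.** Let $P=P_{v/2}$ and $f=d\rho/d\pi$. The measure $\gamma(dx,dy)=\pi(dx)P(x,dy)$ is symmetric. The relative entropy of $f(x)\gamma$ with respect to $(Pf)(y)\gamma$ therefore equals $D(\rho\|\pi)-D(\rho P\|\pi)$. The $x$-marginals of these two measures are $\rho$ and $\rho P_v$. Using $H^2\le D$ and data processing twice,

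$$
H^2(\rho,\rho P_v)\le D(\rho\|\rho P_v)\le D(\rho\|\pi)-D(\rho P_{v/2}\|\pi)\le D(\rho\|\pi)-D(\rho P_\eta\|\pi).\qquad∎
$$
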